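\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\hx}{\hat{x}}
\newcommand{\hX}{\hat{X}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\hat{\mathcal{X}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\allowdisplaybreaks

\begin{document}
\title{Lossy Compression of Individual Sequences:\\
The Number of States Needed for Lempel--Ziv Performance}
\author{Claude}
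\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Merhav's model of lossy compression of individual sequences, in which a reproduction encoder with unrestricted memory meets a distortion constraint in every $k$-block and feeds an information lossless encoder with $q$ states. Merhav showed that the rate of the Lempel--Ziv random-coding ensemble is attained, as $k\to\infty$, with $q=\beta^k$, where $\beta$ is the size of the reproduction alphabet. We show that $q=\beta^{k/\log_\beta k}$ suffices, for every sequence and every additive distortion measure. More generally, with $\beta^{\kappa k/\log_\beta k}$ states the excess rate is asymptotically at most $\Phi(\kappa)\log\beta$, where $\Phi(\kappa)=\max_{0<r\le1}(1-r)(1-\kappa/r)_+^2$. For the Hamming measure and sufficiently long sequences, this is the exact worst-case excess at zero distortion, and also in the limit of small distortion. Thus neither the curve nor the threshold $\kappa=1$ can be improved in a statement that covers all distortion levels. The order $\log q\asymp k/\log k$ is necessary for every distortion measure and level at which some memoryless source requires a positive rate.
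\end{abstract}

\section{Introduction}

We consider rate-distortion coding of an individual finite-alphabet sequence by the two-part encoders introduced by Merhav \cite{M24}. The first part maps each source $k$-block to a reproduction block within distortion $kD$. The second is a lossless encoder with $q$ states. Our question is how large $q$ must be for this cascade to perform as well as the universal schemes based on the Lempel--Ziv (LZ) algorithm, and how much is lost when $q$ is smaller. We begin with some background.

In the probabilistic setting, codes that meet the distortion constraint with probability one were shown to be universal by Ornstein and Shields \cite{OS90}, and their redundancy was studied by Zhang, Yang and Wei \cite{ZYW97}. Kontoyiannis and Zhang \cite{KZ02} described optimal code lengths by the negative logarithm of the probability of a distortion ball. Mahmood and Wagner \cite{MW22} obtained universality with respect to the distortion measure as well.

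In the individual-sequence approach, Ziv and Lempel \cite{ZL78} took finite-state encoders as the reference class, and Ziv \cite{Ziv80} extended the theory to lossy coding. Two lossy schemes are built on the LZ code length. One compresses the member of the distortion ball that has the shortest LZ description; see Yang and Kieffer \cite{YK96}. The other, due to Merhav \cite{M23}, draws a codebook from the distribution $U\propto2^{-LZ}$ and spends about $-\log U(\mbox{ball})$ bits. Call their rates $R_{LZ}$ and $R_U$; the second never exceeds the first. In \cite{M24}, Merhav proved two lower bounds for small $q$, one of them with main term $R_{LZ}$, and showed that $R_U$ is attained with $q=\beta^k$ states. Both lower bounds are non-positive once $q\ge\sqrt k$, so nearly the whole range of $q$ was left open. Later work sharpened the underlying Kraft inequality \cite{M26a} and extended the ensemble to successive refinement, without a restriction on the number of states \cite{M26b}.

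In this work, we show that the relevant scale is $q=\beta^{\kappa k/\log_\beta k}$. We construct one lossless encoder of this size which, with a suitable reproduction encoder, comes within $\Phi(\kappa)\log\beta+o(1)$ of $R_U$, for all sequences and all additive distortion measures. The function $\Phi$ vanishes exactly for $\kappa\ge1$. We prove a converse that matches it for the Hamming measure at $D=0$ and as $D\to0$. For any other fixed non-trivial distortion constraint, we determine the order of the necessary memory, though not its constant. The converses hold even for the easier target $R_{LZ}$. Hence the two schemes need memory of the same order, and the lossless encoder does not have to store a whole block to exploit a sparse codebook.

The closest earlier results on memory concern lossless coding. Arroyuelo, C\'anovas, Navarro and Raman \cite{ACNR17} compute the LZ78 parsing with $O(k/\log k)$ bits for a fixed alphabet, so the sufficiency of this order for LZ78 itself is known. Gagie \cite{Gagie07} found a nearly tight memory--redundancy trade-off relative to empirical entropy. His converse, like ours, charges each stretch of the input its information content less the memory size. Mayordomo, Moser and Perifel \cite{MMP11} showed that LZ78 and compression in polylogarithmic space are incomparable. To our knowledge, the threshold constant and the curve $\Phi$ are new even in the lossless case. The tools that we borrow are credited where they are used.

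Section 2 sets up the model and the problem. Section 3 contains the lower bounds, Section 4 the coding theorem, and Section 5 a summary.

\section{Notation, Definitions and Objectives}

The source alphabet $\X$ has $\alpha$ letters and the reproduction alphabet $\Y$ has $\beta\ge2$ letters. We write $x_i^j=(x_i,\ldots,x_j)$, $x^n=x_1^n$ and $(t)_+=\max\{t,0\}$. Logarithms are to the base 2 unless a base is shown, and $\lambda=\log k$ throughout. Asymptotic notation refers to $k\to\infty$, with the alphabets and the parameters $\kappa$ and $r$ fixed, and is uniform over all strings. We use Elias's prefix code \cite{Elias75}, which spends $\log j+O(\log\log(j+2))$ bits on a positive integer $j$.

A distortion measure $d:\X\times\Y\to[0,\infty)$ is extended additively to strings. We always assume $D\ge\max_x\min_{\hx}d(x,\hx)$, so that all the balls
\[
\calB(x^k,D)=\{y\in\Y^k:\ d(x^k,y)\le kD\}
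\]
are non-empty. Let $R(P,D)$ be the rate-distortion function of the memoryless source $P$, and let $R^*(D)=\sup_PR(P,D)$.

The encoder of \cite{M24} is a cascade. A finite-state reproduction encoder (FSRE), with any number of states, maps $x^n$, where $k$ divides $n$, to a string $\hx^n$ satisfying
\begin{equation}\label{constraint}
\hx_{ik+1}^{ik+k}\in\calB_i:=\calB(x_{ik+1}^{ik+k},D),\qquad 0\le i<n/k.
\end{equation}
Our lower bounds use only (\ref{constraint}), and our coding theorem uses an FSRE that is a block code. A finite-state lossless encoder (FSLE) starts from a fixed state $z_1$. At time $t$, it emits a possibly empty binary string $f(\hx_t,z_t)$ and moves to $z_{t+1}=g(\hx_t,z_t)$. It is information lossless (IL) in the sense of \cite{ZL78}: the starting state, the concatenated output and the final state determine the input. Let $\calE(q,k,D)$ be the class of cascades whose FSLE has at most $q$ states. Let $\rho(x^n;E)$ be the number of bits per source letter emitted by the encoder $E$, and let $\rho(x^n;\calE(q,k,D))$ be its minimum over the class.

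\head{Remark 1.} The IL condition in \cite{M24} is worded for outputs of the FSRE, but the proofs there apply it to all strings over $\Y$, and we do the same. Our encoders are IL in either sense. $\Box$

\medskip
LZ78 parses $y\in\Y^k$ into $c=c(y)$ phrases, each being the shortest string that is not an earlier phrase. The last phrase may be incomplete. The complete phrases are distinct and prefix-closed, so every phrase has length at most $\sqrt{2k}$. The length function $LZ(y)=\sum_{j=1}^c\lceil\log(j\beta)\rceil$ satisfies Kraft's inequality \cite{ZL78}. Put
\[
U(y)=2^{-LZ(y)}/Z,\qquad Z=\sum_{y\in\Y^k}2^{-LZ(y)}\le1 .
\]
Let $\eta=(\log\lambda)/\lambda$ and $l_0=\lfloor\log_\beta(k/\lambda^2)\rfloor$. At most $2k/\lambda^2$ words have length at most $l_0$, so $c\lambda\le k\log\beta+O(k\eta)$. It follows that $c\log(k/c)=O(k\eta)$ and $\log Z\ge k\log\beta-\max_yLZ(y)\ge-O(k\eta)$. Therefore
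\begin{equation}\label{lz}
LZ(y)=c(y)\lambda+O(k\eta),\qquad-\log U(y)=c(y)\lambda+O(k\eta).
\end{equation}
The two benchmarks are
\[
R_U(x^n)=-\frac1n\sum_i\log U(\calB_i)\ \le\ R_{LZ}(x^n)=\frac1n\sum_i\min_{y\in\calB_i}LZ(y).
\]
Our objective is to evaluate the worst-case excess rate
\[
\Delta_U(q,k)=\limsup_{n\to\infty}\ \max_{x^n}\big[\rho(x^n;\calE(q,k,D))-R_U(x^n)\big],
\]
and its analogue $\Delta_{LZ}(q,k)\le\Delta_U(q,k)$, defined with $R_{LZ}$. For $\kappa>0$, let
\[
q_k(\kappa)=\left\lfloor\beta^{\kappa k/\log_\beta k}\right\rfloor,\qquad
\Phi(\kappa)=\max_{0<r\le1}(1-r)\Big(1-\frac\kappa r\Big)_+^2 .
\]
The function $\Phi$ is locally Lipschitz and vanishes for $\kappa\ge1$. For $\kappa<1$ it is positive, and the maximum is attained at $r=(\sqrt{\kappa^2+8\kappa}-\kappa)/2$. For example, $\Phi(1/3)=1/12$.

\section{Lower Bounds}

We first need a bound that remains useful when $q$ is large. Partition $\{1,\ldots,n\}$ into intervals, and group them into classes $\calI_1,\calI_2,\ldots$, so that the intervals in a class have a common length. Let $\hat H_a(\hx^n)$ be the empirical entropy of the words that $\hx^n$ spells on the intervals of $\calI_a$.

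\begin{theorem}\label{t1}
For every $x^n$ and every such grouping,
\[
\rho(x^n;\calE(q,k,D))\ge\frac1n\min_{\hx^n}\sum_a|\calI_a|\big[\hat H_a(\hx^n)-\log q\big]-\frac{q(\beta+1)\log(n+1)}n,
\]
where the minimum is over the strings that satisfy (\ref{constraint}).
\end{theorem}

Let $\vartheta(D)=h_2(D)+D\log(\beta-1)$, where $h_2$ is the binary entropy function.

\begin{theorem}\label{t2}
Fix $\kappa>0$.

(a) If $\X=\Y$, $d$ is the Hamming measure and $0\le D\le1-1/\beta$, then
\[
\liminf_{k\to\infty}\Delta_{LZ}(q_k(\kappa),k)\ge\Phi(\kappa)\log\beta-\vartheta(D).
\]

(b) For every $d$ and $D$ with $R^*(D)>0$, and every $0<r<1$,
\[
\liminf_{k\to\infty}\Delta_{LZ}(q_k(\kappa),k)\ge(1-r)R^*\Big(\frac D{1-r}\Big)-r-\frac{2\kappa(\log\beta)^2}r .
\]
\end{theorem}

\head{Discussion.}
If each class consists of the $\ell$-blocks of one $k$-block, then Theorem \ref{t1} has the same main term as the second bound of \cite{M24}. As $n\to\infty$, its penalty is $(\log q)/\ell$, whereas the penalty there exceeds $(2\log q)/\ell$. More importantly, a class may collect intervals from different $k$-blocks. Its entropy is then no longer limited to $\log k$.

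With $r=\sqrt\kappa$, the bound in part (b) tends to $R^*(D)$ as $\kappa\to0$. So if $\log q=o(k/\log k)$, then on some sequences the excess is asymptotically as large as the entire rate of the hardest memoryless source.

\begin{proof}[Proof of Theorem \ref{t1}]
We count strings of the same finite-state type, as in \cite{WMF94}, by the last-exit argument for Euler trails \cite{AB51}. Let the FSLE emit $L$ bits on $\hx^n$ while passing through $z_1,\ldots,z_{n+1}$. For each state $z$, list in order the $n_z$ letters read in that state. Let $Q(\cdot|z)$ be their empirical distribution, chosen arbitrarily if $n_z=0$.

Rearrange each list, keeping its last entry in place. Run the FSLE from $z_1$, always feeding it the first unused entry in the list of its current state, until there is none. Regard the entries as directed edges between states. By counting degrees, the run stops at $z_{n+1}$, and the unused edges enter and leave each state equally often. If a list has an unused entry, then its last entry is unused, so the state to which that entry leads also has an unused entry. But following last entries leads to $z_{n+1}$, whose list is exhausted. Hence all entries are used.

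Distinct rearrangements thus give distinct inputs with the same starting state, final state and output length. By the IL property, there are at most $2^L$ of them. A non-empty list has at least $(n+1)^{-\beta}2^{n_zH(Q(\cdot|z))}$ arrangements, and a fraction at least $1/n$ of them end in the prescribed letter. Therefore
\[
L\ge-\sum_{t=1}^n\log Q(\hx_t|z_t)-q(\beta+1)\log(n+1).
\]
Extend $Q$ to words by multiplying along the state sequence. On words of a fixed length, $\bar Q(w)=q^{-1}\sum_zQ(w|z)$ has total mass at most one, and $Q(w|z)\le q\bar Q(w)$. By Gibbs' inequality, the intervals of $\calI_a$ contribute at least $|\calI_a|(\hat H_a-\log q)$ to the right-hand side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $q=q_k(\kappa)$. Let $\psi(x)$ minimize $d(x,\cdot)$, and apply $\psi$ to strings letter by letter, so that $\psi(x^k)\in\calB(x^k,D)$. Given a random block $X\in\X^k$, take sequences $x^n$ whose blocks lie in the support of $X$ and whose empirical block distributions converge to its law. Partition $\{1,\ldots,k\}$ into intervals $I$, and let the copies of $I$ in the $n/k$ blocks form a class. By Theorem \ref{t1} and the compactness of the set of joint block distributions,
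\begin{equation}\label{red}
k\Delta_{LZ}(q,k)\ge\min_{\hX}\sum_I\big[H(\hX_I)-\log q\big]-\max LZ(\psi(X)).
\end{equation}
The minimum is over all couplings with $d(X,\hX)\le kD$ almost surely, and the maximum is over the support of $X$.

We build $X$ from successive prefixes of words, a standard way of controlling the LZ78 parsing (see, e.g., \cite{LP18}). Fix $0<r<1$, a distribution $P$ on $\X$, and a set $\calA\subseteq\X$ of size $\sigma\ge2$ on which $\psi$ is one-to-one. Put $J=\lceil2(1/r-1)\log_\sigma k\rceil$. Take $M$ words, each made of a \emph{label} followed by a \emph{tail}. The labels are fixed, distinct members of $\calA^l$, where $l=\lceil\log_\sigma M\rceil$. The tails have length $J$, and all their letters are drawn independently from $P$. The block $X$ has three parts:
\begin{enumerate}
\item A preamble, which lists all words over $\calA$ of lengths $1,\ldots,l$, in order of length.
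\item Rounds $j=1,\ldots,J$. Round $j$ lists the prefixes of length $l+j$ of the $M$ words, in an independent, uniformly random order.
\item A constant string, which pads the block to length $k$.
\end{enumerate}
The first two parts have length $O(Ml)+MJ(l+(J+1)/2)$. Let $M$ be the largest integer for which they fit. Then $M=\Theta(k/\lambda^2)$, the preamble and the padding have length $O(k/\lambda)$, and
\begin{equation}\label{sizes}
MJ\sim\frac{rk}{\log_\sigma k},\qquad\frac{MJ^2}2\sim(1-r)k .
\end{equation}
In $\psi(X)$, the image of each listed word is new, and its proper prefixes are earlier phrases. So each of these images is one phrase. The padding adds $O(\sqrt k)$ phrases. By (\ref{lz}), for every realization of $X$,
\begin{equation}\label{lzx}
LZ(\psi(X))=rk\log\sigma+o(k).
\end{equation}

(a) Take $\calA=\X$ and $P$ uniform. Put $j_1=\min\{J,\lfloor J\kappa/r\rfloor\}$. One interval consists of the preamble and the first $j_1$ rounds. Each later round is an interval, and so is the padding. The labels reveal the order of the words in a round. Hence $X$ has entropy at least $j_1\log M!$ on the first interval, and entropy $\log M!+Mj\log\beta$ on round $j$. By Fano's inequality and concavity,
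\[
\sum_IH(X_I|\hX_I)\le\sum_{t=1}^kH(X_t|\hX_t)\le k\vartheta(D).
\]
Now use $H(\hX_I)\ge H(X_I)-H(X_I|\hX_I)$ and $\log q\sim(\kappa/r)MJ\log\beta$. By (\ref{sizes}), the minimum in (\ref{red}) is at least
\begin{align*}
&J\log M!+\sum_{j=j_1+1}^J(Mj\log\beta-\log q)-2\log q-k\vartheta(D)\\
&\qquad=rk\log\beta+(1-r)\Big(1-\frac\kappa r\Big)_+^2k\log\beta-k\vartheta(D)+o(k).
\end{align*}
Subtract (\ref{lzx}) and take the supremum over $r$.

(b) Since $R^*(D)>0$, the map $\psi$ is not constant, and we may take $\sigma=2$. Let the preamble, the padding and each round be separate intervals. Within a round, the tail letters are independent with law $P$. So $H(\hX_I)$ is at least the sum of $I(X_t;\hX_t)$ over the tail positions $t\in I$. Altogether there are $k'=MJ(J+1)/2\sim(1-r)k$ tail positions, and their total expected distortion is at most $kD$. By the convexity and monotonicity of $R(P,\cdot)$,
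\[
\sum_IH(\hX_I)\ge k'R(P,kD/k').
\]
Also, $(J+2)\log q\le2\kappa k(\log\beta)^2/r+o(k)$. Substitute these bounds and (\ref{lzx}) in (\ref{red}), use the continuity of $R(P,\cdot)$, and take the supremum over $P$.
\end{proof}

\section{Achievability}

Our main result is the following.

\begin{theorem}\label{t3}
Fix $\kappa>0$. For all sufficiently large $k$, there is an IL FSLE with at most $q_k(\kappa)$ states, depending only on $k$, $\kappa$ and the alphabets, with the following property. For every $d$ and $D$, there is an FSRE such that the cascade $E$ belongs to $\calE(q_k(\kappa),k,D)$ and
\[
\rho(x^n;E)\le R_U(x^n)+\Phi(\kappa)\log\beta+O\big((\log k)^{-1/9}\big)
\]
for every multiple $n$ of $k$ and every $x^n$. The error term does not depend on $d$ or $D$.
\end{theorem}

Together with Theorem \ref{t2}(a), this gives the trade-off.

\begin{corollary}
For $\X=\Y$, the Hamming measure, $0\le D\le1-1/\beta$ and $\kappa>0$,
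\[
\Phi(\kappa)\log\beta-\vartheta(D)\le\liminf_{k\to\infty}\Delta_{LZ}(q_k(\kappa),k)\le\limsup_{k\to\infty}\Delta_U(q_k(\kappa),k)\le\Phi(\kappa)\log\beta .
\]
In particular, at $D=0$ both excess rates converge to $\Phi(\kappa)\log\beta$.
\end{corollary}

\head{Discussion.}
At $\kappa=1$, Theorem \ref{t3} attains the asymptotic rate of \cite{M24} with the FSLE memory, $\log q$, divided by $\log_\beta k$. For every $\kappa<1$, this becomes impossible at all sufficiently small Hamming distortion levels.

The proof has two parts. Lemma \ref{lift} converts a lossless code into a lossy one with almost the same memory, by carrying out the random coding one sub-block at a time. Proposition \ref{code} supplies the lossless code. The difficulty there is that the encoder cannot hold the LZ78 dictionary. It therefore cannot follow the LZ78 parsing, and it does not know in advance which parts of the dictionary will be useful.

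\medskip
A \emph{one-pass code} is a deterministic machine that reads $y\in\Y^k$ letter by letter from a fixed initial configuration, and whose complete outputs form a prefix code for $\Y^k$. Each output string and next configuration are functions of the current letter and configuration. The configuration includes the number of letters read. We denote the number of configurations by $S$ and the code length by $L(y)$.

\begin{lemma}\label{lift}
Fix a constant $C$. Consider a one-pass code with $L(y)\le Ck$ for all $y$, and let $Q$ be the distribution proportional to $2^{-L}$. Let $\calF$ be a family of non-empty subsets of $\Y^k$ with $\log|\calF|\le k^C$, and let $1\le\ell\le k$. Then there is an IL FSLE with at most $S\beta^\ell$ states, which restarts every $k$ letters, such that every $\calB\in\calF$ has a member that is encoded with at most $-\log Q(\calB)+O(\lambda k/\ell)$ bits.
\end{lemma}

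\begin{proposition}\label{code}
Let $m=\lfloor\lambda^{1/9}\rfloor$. For large $k$ and every integer $1\le B\le k/\log_\beta k$, there is a one-pass code with $\log S\le B\log\beta+O(k/(m\lambda))$ such that, for every $y$ and with $c=c(y)$,
\begin{equation}\label{length}
L(y)\le c\lambda+(k\log\beta-c\lambda)\Big(1-\frac Bc\Big)_+^2+O(k/m).
\end{equation}
The implied constants depend only on $\beta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t3}]
Use Proposition \ref{code} with $B=\lfloor(\min\{\kappa,1\}-C_0/m)k/\log_\beta k\rfloor$, where $C_0$ is a large constant. Put $r=c\lambda/(k\log\beta)$ in (\ref{length}), noting that the middle term is non-positive if $r>1$. By (\ref{lz}) and the Lipschitz property of $\Phi$,
\[
L(y)\le-\log U(y)+k\Phi(\kappa)\log\beta+O(k/m).
\]
Since $Q\ge2^{-L}$, every non-empty $\calB\subseteq\Y^k$ satisfies
\[
-\log Q(\calB)\le-\log U(\calB)+k\Phi(\kappa)\log\beta+O(k/m).
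\]
Let $\calF$ consist of all balls, for all $d$ and $D$. A ball is determined by its center and a set of joint types, so $\log|\calF|\le k\log\alpha+(k+1)^{\alpha\beta}$. Apply Lemma \ref{lift} with $\ell=\lceil\sqrt k\rceil$. If $C_0$ is large enough, then $S\beta^\ell\le q_k(\kappa)$. The FSRE maps each source block to the member of its ball that the lemma provides.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lift}]
We apply the first-index code of \cite{KZ02,M23} repeatedly. Cut the block into sub-blocks of length $\ell$, the last one possibly shorter. If a prefix $p$ ends at a sub-block boundary, the conditional law $Q(w|p)$ of the next sub-block depends on $p$ only through the configuration $z$ reached after $p$. For each such $z$, draw an infinite codebook independently from this law.

For $\calB\in\calF$, put $\phi(p)=Q(\calB|p)$. Then $\phi(p)=\sum_wQ(w|p)\phi(pw)$, and the non-zero values of $\phi$ lie in $[2^{-Ck},1]$. So if $\phi(p)>0$, there is an integer $0\le i\le Ck$ such that the set $G=\{w:2^{-i-1}<\phi(pw)\le2^{-i}\}$ satisfies
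\[
2^{-i}Q(G|p)\ge\frac{\phi(p)}{Ck+1}.
\]
Let $T=\ln(2|\calF|\beta^k)$. The first $\lceil T/Q(G|p)\rceil$ codewords all miss $G$ with probability at most $e^{-T}$. There are fewer than $|\calF|\beta^k$ pairs $(\calB,p)$. We can therefore fix codebooks for which none of these events occurs. Since $Q>0$, we can also require that every word of the appropriate length appear in each codebook.

The FSLE stores $z$ and the unfinished sub-block. When the sub-block is complete, it emits the Elias code of its first index in the codebook of $z$, and updates $z$. At the end of a block it resets $z$. This takes at most $S\beta^\ell$ states. The encoder is IL, since the starting state and the output determine the completed sub-blocks in turn, and the final state holds the remaining letters.

Given $\calB$, start from the empty prefix and repeatedly append the first codeword $w\in G$. Its index is at most
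\[
\frac{2T}{Q(G|p)}\le4T(Ck+1)\frac{\phi(pw)}{\phi(p)},
\]
so it costs at most $\log[\phi(pw)/\phi(p)]+O(\lambda)$ bits. The value of $\phi$ starts at $Q(\calB)$ and stays positive. Hence the final string belongs to $\calB$ and has $\phi=1$, and the costs telescope.
\end{proof}

Proposition \ref{code} needs two more lemmas. The first is the source of the square in $\Phi$. The \emph{size} of a node in a rooted forest is the number of its descendants, itself included.

\begin{lemma}\label{forest}
If a forest with $c$ nodes has sizes $s_1\le\cdots\le s_c$, with sum $\Sigma$, then $\sum_{i\le j}s_i\le(j/c)^2\Sigma+3c$ for $1\le j\le c$.
\end{lemma}

\begin{proof}
Let $G(s)$ be the number of nodes of size at most $s$. The nodes of size $s$ have disjoint subtrees, so $s[G(s)-G(s-1)]\le G(s)$. Thus $G(s)/s$ is non-increasing for $s\ge1$. For $i\le i'$ we have $G(s_i-1)<i$ and $G(s_{i'})\ge i'$, and so $(s_i-1)/i\le s_{i'}/i'$.

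With $\theta=(s_j-1)/j$, this gives $s_i-2\le\theta i$ for $i\le j$, and $s_i\ge\theta i$ for $i>j$. Put $\pi=j(j+1)/[c(c+1)]$. Then $(1-\pi)\sum_{i\le j}(s_i-2)\le\pi\sum_{i>j}s_i$, and hence $\sum_{i\le j}(s_i-2)\le\pi\Sigma$. Finally, $\pi\le(j/c)^2+1/c$ and $\Sigma\le c^2$.
\end{proof}

The second lemma concerns a \emph{cache} of capacity $A$ in a fixed rooted forest. Roots are always present and are not counted. The cache $\calT$ is an ancestor-closed set of nodes, initially empty. A \emph{request} is a path $w$ of $|w|\le K$ nodes descending from a root, and its \emph{match} $\mu$ is the number of these nodes in $\calT$. After a request, the first missing node of $w$, if any, is inserted. If now $|\calT|>A$, all leaves of $\calT$ are deleted. This is a version for trees of the gradient caching rule of Paschos, Destounis, Vigneri and Iosifidis \cite{PDVI19}, and the potential below adapts their squared distance.

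\begin{lemma}\label{cache}
Let the requests $w_1,\ldots,w_T$ have matches $\mu_1,\ldots,\mu_T$. Let $\calC_1,\ldots,\calC_T$ be any sets of possible requests with $\sum_{w\in\calC_t}|w|\le A$. Put $\calC_0=\emptyset$ and $\Gamma=\sum_t|\calC_t\triangle\calC_{t-1}|$. Then
\[
\sum_t\mu_t\ge\sum_{t:\,w_t\in\calC_t}|w_t|-T-K^2\Gamma .
\]
\end{lemma}

\begin{proof}
For the current set $\calC$, let $\calC^*$ be the union of its paths, and let $\delta(w)$ be the number of nodes of $w$ missing from $\calT$. For $v\in\calT$, let $\mathrm{ht}(v)$ be the number of nodes on a longest descending path in $\calT$ that starts at $v$. The potential
\[
\Psi=\sum_{w\in\calC}\binom{\delta(w)}2+\sum_{v\in\calT\setminus\calC^*}\mathrm{ht}(v)
\]
is non-negative and initially zero. Adding a path to $\calC$, or removing one, raises it by at most $K^2$.

Consider the insertion at time $t$. If $w_t\in\calC$, the first sum falls by at least $|w_t|-\mu_t-1$. The second is unchanged, because the new node and its ancestors lie in $\calC^*$. If $w_t\notin\calC$, the first sum does not rise, and the second rises by at most $\mu_t+1$.

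Deleting the leaves lowers the second sum by exactly $|\calT\setminus\calC^*|$. It raises each $\delta(w)$ by at most one, so it raises the first sum by at most
\[
\sum_{w\in\calC}\delta(w)\le A-|\calT\cap\calC^*|<|\calT\setminus\calC^*| .
\]
Thus deletions do not raise $\Psi$. Adding up all the changes proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{code}]
Set
\[
\gamma=m^3,\qquad h=m^4,\qquad\Lambda=\gamma\lceil m\lambda/\gamma\rceil,\qquad F=\beta^{2\gamma}.
\]
Note that $\beta^\gamma=k^{o(1)}$ grows faster than every power of $\lambda$. Steps 1--4 define the code, and Steps 5--6 bound its length. The LZ78 parsing appears only in the analysis.

\head{Step 1: cutting the block into cells.}
We want repeated substrings to be cut alike, as in locally consistent parsing \cite{SV94}. For this we use the ruling-set procedure of \cite{AGLP89}. Order the alphabet, and extend $y$ in both directions by a fixed letter. Initially all integers are alive. In stage $j=0,\ldots,2h-1$, simultaneously remove every live $t$ for which some live $t'$ has $|t-t'|\le h$ and $y_{t'-j}<y_{t-j}$.

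A chain of removals within one stage has decreasing letters, so it reaches a position that stays alive in fewer than $\beta$ steps. Hence every integer is within $2\beta h^2$ of a final survivor. Also, if two survivors are at distance at most $h$, the same word of length $2h$ ends at both.

Call the interval $(t,t']$ between consecutive survivors \emph{short} if $t'-t\le h$. Cut every other such interval into \emph{cells} of length $h$, attaching the remainder to the last cell. Cells then have lengths in $[h,2h)$. Survival depends only on the letters within distance $2h^2+2h$. So, for some $\omega=O(h^2)$ with $\omega\ge2h$, we have:
\begin{quote}
(L) The word $y_{t-\omega+1}^{t+\omega}$ determines whether a cell begins at $t+1$ and, if so, its length.
\end{quote}
In a maximal run of short intervals, the same word of length $2h$ ends at every survivor. The length $p\le h$ of any one of the intervals is a period of this word. Hence $y_t=y_{t-p}$ throughout the run.

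In this way $\{1,\ldots,k\}$ is divided into $O(k/h)$ pieces: cells, runs, and at most two truncated cells at the ends. The encoder sends the kind and the length of each piece. For a run it also sends $p$, and it sends truncated cells uncompressed. With Elias's code and the concavity of the logarithm, all this costs $O((k/h)\log h)=O(k/m)$ bits. It remains to encode the contents of the whole cells. There are at most $k/h$ of them, so an overhead of $O(\gamma)$ bits per cell totals $O(k/m)$.

\head{Step 2: addresses.}
We use contexts that grow longer with use, in the spirit of \cite{Rissanen83}. Encoder and decoder keep an ordered list $\calH$ of words, initially empty. Let $N(w)$ be the total number of occurrences of $w$ as a substring of the words in $\calH$. Call $w$ \emph{known} if $N(w)\ge1$.

The \emph{address} of a cell is the shortest unknown word, of length in $\{\gamma,2\gamma,\ldots,\Lambda\}$, that immediately precedes the cell. If there is none, the cell has no address. Once $F$ cells have been encoded with a given address, that address is appended to $\calH$, and so it is never used again. Thus $|\calH|\le k/F$, and $N(w)\le(\Lambda+1)k/F\le k$ for every $w$, including the empty word. An address extends a known or empty word by $\gamma$ letters. So at most $\beta^\gamma(1+\Lambda^2k/F)$ addresses are ever used. The list $\calH$, the addresses and their counters therefore occupy $O(k/\lambda^2)$ bits.

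\head{Step 3: names.}
For a word $u$ and integers $j\ge1$ and $i\ge0$, let $\calL(u,j,i)$ list the words $v$ of length $j$ with $N(uv)\ge2^i$. They are listed in the order in which they qualified as $\calH$ grew, with ties broken lexicographically. This list is a function of $\calH$, grows only at its end, and has at most $N(u)2^{-i}$ entries.

A cell with contents $v$ has the following candidate names. One is the bit 0 followed by $v$ in $\lceil|v|\log\beta\rceil$ bits. There is another for each word $u$ immediately preceding the cell and each $i$ with $v\in\calL(u,|v|,i)$. It consists of the bit 1 and the Elias codes of $|u|+1$, of $i+1$, and of the rank of $v$ in that list. Pad each candidate with zeros to a multiple of $\gamma$ bits. The \emph{name} of the cell is the shortest candidate. Ties go to the candidate that became available first as $\calH$ grew, and then to the lexicographically first. Given the past and $|v|$, a name is self-delimiting and determines $v$. We need two properties of names.

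First, suppose the cell has an address. Every $u$ used above is known, so it is a suffix of the address. Hence the name is determined by the address, $v$ and $\calH$. Moreover:
\begin{quote}
(S) If $v$ and the letters preceding it are held fixed while $\calH$ grows, then the address changes only by becoming longer or ceasing to exist, and the name changes only by becoming shorter.
\end{quote}

Second, let $\nu$ be the length of the name, and define the \emph{cost} of the cell as $(\nu-C_1\gamma)_+$. For a suitable constant $C_1$, the cost is at most $|v|\log\beta$. It is also at most $\log[N(u)/N(uv)]$ whenever $u$ precedes the cell and $uv$ is known, as is seen by taking $i=\lfloor\log N(uv)\rfloor$. For the cells inside an occurrence of a known word, take each $u$ to be the part of that word before the cell. Along the prefixes of the word, $N$ is non-increasing and lies between $1$ and $k$. The bounds telescope, and we obtain:
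\begin{quote}
(T) Cells that are encoded with the same $\calH$, and lie inside one occurrence of a word known under this $\calH$, have total cost at most $\lambda$.
\end{quote}

\head{Step 4: the cache.}
Take a forest with one root for each address, in which the children of each node are labeled by the $\gamma$-bit strings. A cell with an address requests the path that its name spells from the corresponding root. These paths have at most $K=O(h/\gamma)=O(m)$ nodes. Encoder and decoder run the cache with capacity
\[
A=\left\lceil\frac1\gamma\Big(B\log\beta+\frac{C_2k}{m\lambda}\Big)\right\rceil,
\]
where the constant $C_2$ is fixed in Step 5. At most $F$ nodes are ever inserted below one root. So the encoder can identify the deepest cached node of the request, or the root, with $O(\gamma)$ bits. It then sends the remaining $\nu-\gamma\mu$ bits of the name. For a cell without an address, it sends the whole name. The decoder recovers the pieces in order and knows when to stop, so this is a prefix code.

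The shape of the cache takes two bits per node and per used root, and its labels take $\gamma$ bits per node. The encoder also keeps the data of Step 2, a few counters, and the last $O(\Lambda+\omega)$ letters. It works $O(\omega)$ letters behind its input and finishes its output upon reading the $k$th letter. Hence
\[
\log S\le(\gamma+2)A+O(k/\lambda^2)\le B\log\beta+O(k/(m\lambda)).
\]

\head{Step 5: a comparison cache built from the LZ78 parsing.}
Recall that $c=O(k/\lambda)$, and that $l_0\ge2\omega$ for large $k$. Let $\calG$ be the forest of complete phrases longer than $l_0$, ordered by the prefix relation. Let $s(p)$ be the size of the node $p$, and let $\Sigma$ be the sum of the sizes. Then $\Sigma=\sum_{p\in\calG}(|p|-l_0)\le k-l_0|\calG|$, and $|\calG|\ge c-1-2k/\lambda^2$. Thus $\Sigma\log\beta\le k\log\beta-c\lambda+O(k\eta)$.

Take $B$ nodes of $\calG$ of largest size, or all nodes if there are fewer. Discard those of size less than $mh$, and call the remaining set $\calW$. By Lemma \ref{forest}, and since $|\calG|\le c$ and $cmh=O(k/m)$,
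\begin{equation}\label{miss}
(\log\beta)\sum_{p\in\calG\setminus\calW}s(p)\le(k\log\beta-c\lambda)\Big(1-\frac Bc\Big)_+^2+O(k/m).
\end{equation}
The set $\calW$ is ancestor-closed in $\calG$. Its leaves have disjoint subtrees in $\calG$, each of size at least $mh$. So $\calW$ splits into at most $c/(mh)$ descending paths.

Write $p\in\calW$ as $p=p'p''$ with $|p''|=\omega$. Call $p$ \emph{marked} if, in an occurrence of $p$ in $y$, a cell begins right after $p'$. By (L), neither this property nor the contents $v_p$ of that cell depend on the occurrence. The marked nodes on a descending path of $j$ nodes give disjoint cells in a single phrase, and these begin within a range of $j$ positions. Their total length is thus at most $j+2h$. Consequently,
\[
\sum_{p\ \mathrm{marked}}|v_p|\le B+2c/m,
\]
and there are $O(k/(\lambda h))$ marked nodes.

At the $t$th request, define $\calC_t$ from the current $\calH$ as follows. For each marked $p$ such that $p'$ has an unknown suffix of length in $\{\gamma,2\gamma,\ldots,\Lambda\}$, include the request that a cell $v_p$ preceded by $p'$ would make. This request is well defined by Step 3. The total length of these names is at most
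\[
(B+2c/m)\log\beta+O\Big(\frac{\gamma k}{\lambda h}\Big)=B\log\beta+O\Big(\frac k{m\lambda}\Big).
\]
This bound does not involve $C_2$, so we can choose $C_2$ to make it at most $\gamma A$.

By (S), the contribution of a marked node changes at most $\Lambda/\gamma+K+1=O(\Lambda/\gamma)$ times. Hence, in Lemma \ref{cache},
\[
\gamma K^2\Gamma=O\Big(\gamma m^2\cdot\frac k{\lambda h}\cdot\frac\Lambda\gamma\Big)=O(k/m).
\]
Call a cell \emph{served} if it makes a request that belongs to the current $\calC_t$. By Lemma \ref{cache}, the number of bits saved by the cache, $\gamma\sum_t\mu_t$, is at least the total length of the names of the served cells, less $O(k/m)$. Therefore
\begin{equation}\label{unserved}
L(y)\le\mbox{(total cost of the unserved cells)}+O(k/m).
\end{equation}

\head{Step 6: the unserved cells.}
Call a cell \emph{regular} if it satisfies two conditions. It lies in a complete phrase, with at least $\omega$ letters of that phrase on each side. Also, $\calH$ was not updated after any cell that begins within the preceding $\Lambda$ letters. The \emph{offset} of a regular cell is the number of letters before it in its phrase. We cover the unserved cells by four groups.

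(i) \emph{Irregular cells.} Their total length, and hence their total cost, is $O(c\omega+\sqrt k+\Lambda k/F)=O(k/m)$. Here we used $\omega=O(m^8)$ and $\lambda\ge m^9$.

(ii) \emph{Regular cells without an address.} Divide the block into $\lceil k/\Lambda\rceil$ stretches of at most $\Lambda$ letters. The last such cell that begins in a given stretch is preceded by a known word of length $\Lambda$. This word contains all earlier cells that begin in the stretch. By regularity, (T) applies to them. The total cost of this group is thus at most $\lceil k/\Lambda\rceil(\lambda+O(h))=O(k/m)$.

(iii) \emph{Heads of phrases.} In each phrase, consider two initial segments of its sequence of regular cells. The first consists of the cells with offset at most $l_0$. It costs at most $(l_0+2h)\log\beta\le\lambda+O(h)$.

The second ends with the last regular cell whose address extends beyond the beginning of the phrase, and is empty if there is no such cell. If that cell has offset $j$, then the $\gamma\lfloor j/\gamma\rfloor$ letters before it form a known word. Since $\omega\ge\gamma$, this word contains all earlier regular cells of the phrase. By regularity and (T), the second segment also costs at most $\lambda+O(h)$.

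The \emph{head} is the longer of the two segments, and so it contains both. All heads together cost at most $c\lambda+O(ch)=c\lambda+O(k/m)$.

(iv) \emph{The remaining unserved cells.} Such a cell is regular, has offset $j>l_0$, and has an address inside its phrase. Let $p$ be the prefix of the phrase of length $j+\omega$. If $p$ were in $\calW$, it would be marked and the cell would be served. Hence $p\in\calG\setminus\calW$.

Suppose that a phrase has $a$ prefixes in $\calG\setminus\calW$. These are its $a$ longest prefixes, so its cells of group (iv) lie within its last $a+\omega$ letters. The sum of $a$ over the complete phrases is $\sum_{p\in\calG\setminus\calW}s(p)$. The cost of this group is therefore at most the left-hand side of (\ref{miss}) plus $O(c\omega)=O(k/m)$.

Adding the four bounds in (\ref{unserved}) gives (\ref{length}).
\end{proof}

\head{Remark 2.} A constant factor more memory gives a much smaller error term. In LZ78, let each phrase refer to its parent by lexicographic rank in the current dictionary. The code length is still $LZ(y)$. The configuration consists of the shape of the dictionary tree, which takes $\beta(c+1)$ bits, the current node and the time. Lemma \ref{lift}, with $Q=U$ and $\ell=\lceil k/\lambda\rceil$, then gives $\rho(x^n;E)\le R_U(x^n)+O((\log k)^2/k)$ with $\log q=O(k/\log k)$. $\Box$

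\head{Remark 3.} It was conjectured in \cite{M24} that $R_U$ is the best attainable rate for $q=\beta^k$. This cannot hold for every sequence when $R^*(D)>0$, which is why we treat $R_U$ as a guarantee to be met. Let $X$ be drawn from $P^k$. The channel $U(\cdot|\calB(X,D))$ meets the distortion constraint, and its mutual information is at most the expectation of $-\log U(\calB(X,D))$. This expectation is thus at least $kR(P,D)$. Hence some block $w$ has $R_U(ww\cdots w)\ge R^*(D)$. However, $k+1$ states suffice to compress $ww\cdots w$ at rate $1/k$. The FSLE emits 0 whenever it completes a fixed member of $\calB(w,D)$. At the first mismatch it emits 1, the position and the letter, and from then on it copies its input. $\Box$

\section{Conclusion}

We have studied how the performance of the cascade of \cite{M24} depends on the number of states of its lossless part, for large $k$ and $n\gg q$. The results are the following.
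\begin{enumerate}
\item The rate of the universal LZ ensemble is attained with $\beta^{k/\log_\beta k}$ states in place of $\beta^k$. One lossless encoder serves all sequences and all additive distortion measures.
\item With $\beta^{\kappa k/\log_\beta k}$ states, the excess rate is asymptotically at most $\Phi(\kappa)\log\beta$. In the worst case over sequences, this is exact for the Hamming measure at $D=0$, and within $\vartheta(D)$ of the truth for $0<D\le1-1/\beta$.
\item Whenever $R^*(D)>0$, memory of order $k/\log k$ bits is necessary and sufficient to guarantee either $R_U$ or $R_{LZ}$ on all sequences.
\end{enumerate}
As in \cite{M24}, we have not charged for the memory of the reproduction encoder or for computation. The exact trade-off curve at a fixed positive Hamming distortion level remains open.

\end{document}
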